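# A Resolvent Perspective on the Statistical Generalization of Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) built on $N$ points sampled from a $d$-dimensional manifold are expected to generalize better as $N$ grows. Wang, Cerviño and Ribeiro state a generalization bound of order $(\log N/N)^{1/d}$. They derive it from convergence rates for graph eigenpairs and an optimal transport theorem. We give a self-contained argument that needs neither. It compares the graph and manifold resolvents by a Taylor expansion and a variance computation, and covers both of their graph constructions, Lipschitz densities, square-integrable labels and any depth. At their bandwidths the gap is of order $N^{-2/(d+4)}$, up to logarithms. For large $N$ this proves their rate when $d\ge4$ and improves it when $d\ge5$. For $d=2,3$ we show that their bound is false and that ours is the sharp replacement.

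## 1 Introduction

GNNs are often applied to graphs that discretize a continuous space. The risk of the GNN on the graph can then be compared with the risk of a manifold neural network (MNN) with the same filters. The largest difference over all admissible filters is the generalization gap $GA$.

Theorem 1 of Wang, Cerviño and Ribeiro (2025), hereafter WCR, concerns networks with $L$ layers, $F$ features and spectral continuity constant $C_L$. It states that with probability at least $1-\delta$,

$$
GA\le F^LC_3\Big(\frac{\log N}{N}\Big)^{1/d}+LF^{L-1}\Big((C_1C_L+C_2)\sqrt{\frac{\epsilon}{N}}+\frac{\pi^2\sqrt{\log(1/\delta)}}{6N}\Big).\tag{1}
$$

For $d=2$, the first rate is $(\log N)^{3/4}N^{-1/2}$. The bandwidth is

$$
\epsilon\asymp(\Lambda/N)^{2/(d+4)},\tag{2}
$$

where $\Lambda=\log(C/\delta)$ for Gaussian graphs and $\Lambda=\log(CN/\delta)$ for $\epsilon$-graphs.

Their proof matches graph eigenvectors with manifold eigenfunctions, and matches the sample with the manifold by optimal transport. Each matching is a substantial theorem. The proof also gains an unjustified factor $N^{-1/2}$. Their Appendix B estimates the normalized norm $(N^{-1}\sum_i z_i^2)^{1/2}$, and their Appendix D uses that estimate for the Euclidean norm. Without this factor, the route gives $\sqrt\epsilon\approx N^{-1/(d+4)}$, which is weaker than (1) in every dimension.

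We avoid both matchings. A sampled eigenfunction nearly solves the eigenvalue equation of the graph resolvent, and its residual controls all filters at once. We make three contributions.

1. We bound the node-level and graph-level gaps using only the textbook facts in Section 3.3 (Theorems 1 and 2). The bounds keep the factor $LF^{L-1}$ and the linear dependence on $C_L$.
2. We deduce (1) for $d\ge4$ and large $N$ (Corollary 1). For $\epsilon$-graphs with $d=4$, the constant $C_3$ depends on the network class.
3. We show that these restrictions are necessary (Section 5). In particular, (1) fails for $d=2,3$, so it cannot be proved in the generality printed.

## 2 Related works

### 2.1 Generalization bounds of GNNs

Besides WCR, the closest work is its companion (Wang et al., 2024), which obtains the rate $N^{-1/(d+4)}$, up to logarithms, through eigenpair convergence. Keriven and Viegas (2026) develop a general framework for learning from one large graph and list the rate in (1) among their examples. The model and the layer recursion used here are those of WCR.

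### 2.2 Graph Laplacians and neural networks on manifolds

Burago et al. (2014), García Trillos et al. (2020), and Calder and García Trillos (2022) prove eigenpair convergence. We borrow integration along the geodesic flow from the first of these. Chew et al. (2023) derive convergence rates for MNNs from eigenpair estimates. Cheng and Wu (2026) avoid eigenvectors and approximate the heat semigroup in the supremum norm at rate $N^{-2/(d+6)}$, up to logarithms.

García Trillos, Li and Venkatraman (2025) reach $N^{-2/(d+4)}$, up to logarithms, for eigenpairs. They assume $C^{2,\alpha}$ densities and Lipschitz kernels of compact support, which excludes the present setting. We use their idea of measuring the residual in a dual energy norm.

Several other ideas are also known.

- Interpolation by local averages goes back to Clément (1975).
- The passage from first-order to second-order error is the Aubin–Nitsche argument, adapted to nonlocal equations by Han et al. (2026).
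- Post (2012) compares resolvents on different spaces, and Koke (2023) does so for GNNs.
- Levie et al. (2021) bound a filter error by a Lipschitz constant times an eigenfunction residual.
- The absorption step in Appendix B.3 is in the style of Davis and Kahan (1970).

We prove each of these steps in the form needed.

## 3 Preliminaries

### 3.1 Manifold neural networks

**Setup.** Let $\mathcal M\subset\mathbb R^{\mathsf M}$ be a smooth, compact, connected submanifold without boundary, of dimension $d\ge2$. Let $\mu=\rho\,dx$ be a probability measure with $\rho$ positive and Lipschitz. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$. The operator

$$
\mathcal Lv=-\frac1{2\rho}\operatorname{div}(\rho^2\nabla v)
$$

has eigenvalues $0=\lambda_1<\lambda_2\le\cdots$ and continuous orthonormal eigenfunctions $\phi_k$, with $\phi_1=1$. Put $s_k=(1+\lambda_k)^{-1}$.

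**Networks.** A frequency response $\hat h$ defines the filter $\hat h(\mathcal L)$. Starting from a scalar input $f$, an MNN computes

$$
f_l^p=\sigma\Big(\sum_q\hat h_l^{pq}(\mathcal L)f_{l-1}^q\Big),\qquad l=1,\dots,L.\tag{3}
$$

Each layer has at most $F$ features, and the last layer has one, denoted $\Phi$.

### 3.2 Graph neural networks

Let $x_1,\dots,x_N$ be independent samples from $\mu$, with empirical measure $\mu_N$. Graph signals are elements of $L^2(\mu_N)$, with norm $\|\cdot\|_N$. A function on $\mathcal M$ is a graph signal by restriction. We write $\nu(u)=\int u\,d\nu$.

**Definition 1.** Put $r=\sqrt\epsilon$, and let $\alpha_d$ be the volume of the unit ball in $\mathbb R^d$. The $\epsilon$-graph and the Gaussian graph have weights $K(x_i,x_j)/N$, where $K(x,y)=\kappa(|x-y|)$ and, respectively,

$$
\kappa(t)=\frac{d+2}{\alpha_dr^{d+2}}\mathbf 1_{t\le r},\qquad
\kappa(t)=\frac{e^{-t^2/4r^2}}{2(4\pi)^{d/2}r^{d+2}}.
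$$

Both satisfy $\int_{\mathbb R^d}\kappa(|\xi|)\xi_1^2\,d\xi=1$. The graph Laplacian is

$$
\mathbf L_Nz(x)=\int K(x,y)(z(x)-z(y))\,d\mu_N(y).
$$

The GNN is (3) with $\mathbf L_N$ in place of $\mathcal L$. Its output is $\Phi_{\mathbf G}$.

Two conventions need comment. First, both networks use the same responses $\hat h$, as in the proofs of WCR. Second, the Gaussian weights printed in WCR are twice ours. Those weights approximate $2\mathcal L$, and the gap then need not tend to zero (Appendix F).

### 3.3 Standard tools

Besides elementary probability inequalities, we use four facts.

**(F1) Geometry** (Chavel, 2006). The map $\exp_x$ sends the interior of the tangential cut locus, which contains a ball of fixed radius, diffeomorphically onto a set of full measure. On that domain its Jacobian is $1+O(|\xi|^2)$, and $y=\exp_x\xi$ satisfies

$$
c|\xi|\le|x-y|\le|\xi|\le|x-y|+C|x-y|^3.
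$$

The geodesic flow preserves $|\xi|$ and the measure $d\xi\,dx$ on $T\mathcal M$.

**(F2) Elliptic regularity** (Gilbarg and Trudinger, 2001, Theorem 8.8). The domain of $\mathcal L$ is $H^2$, and $\|v\|_{H^2}\le C\|(1+\mathcal L)v\|$.

**(F3) Nash's heat kernel bound** (Davies, 1989, Section 2.4). For $0<t\le1$, we have $\sum_ke^{-t\lambda_k}\phi_k(x)^2\le Ct^{-d/2}$. This gives the first estimate below. Dyadic summation and integration give the other two:

$$
\sum_{s_k\ge t}\phi_k(x)^2\le Ct^{-d/2},\qquad
\sum_ks_k^d\phi_k(x)^2\le C,\qquad
\sum_ks_k^{3d/4}\le C.\tag{4}
$$

In particular $\|\phi_k\|_\infty\le Cs_k^{-d/4}$, so bandlimited signals are bounded.

**(F4) Symmetrization and contraction** (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). For independent uniform signs $\varsigma_i$ and a separable class of integrable functions $G$,

$$
\mathbb E\sup_G|(\mu_N-\mu)(G)|\le2\,\mathbb E\sup_G\Big|\frac1N\sum_i\varsigma_iG(x_i)\Big|.
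$$

Applying to each $G(x_i)$ a 1-Lipschitz map that fixes $0$, and may depend on $x_i$, at most doubles the right side.

## 4 Generalization analysis of GNNs based on resolvents

### 4.1 Node-level prediction

**Assumption 1.** Every response satisfies $|\hat h|\le1$ on $[0,\infty)$. For $\lambda>0$, it satisfies $|\hat h(\lambda)|\le C_0\lambda^{-d}$ and $|\hat h'(\lambda)|\le C_L\lambda^{-d-1}$.

**Assumption 2.** The nonlinearity $\sigma$ is 1-Lipschitz, and $\sigma(0)=0$.

**Assumption 3.** The loss $\ell$ is 1-Lipschitz in its first argument, and $\ell(y,y)=0$.

These are the assumptions of WCR, including the normalization $|\hat h|\le1$ used in their Appendices B and C. Positive constants $C,c$ depend only on $\mathcal M,\rho,C_0$ and may change between occurrences.

For a label $g\in L^2(\mu)$, the gap is

$$
GA=\sup\big|\mu_N(\ell(\Phi_{\mathbf G},g))-\mu(\ell(\Phi,g))\big|,
$$

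where the supremum is over all filters satisfying Assumption 1.

**Theorem 1.** *Let Assumptions 1–3 hold, let $f$ be bounded, and let $0<\delta<1$. Suppose $\epsilon\le1/C$ and $N\epsilon^{d/2}\ge C\log(2N/\delta)$. For either graph, with probability at least $1-\delta$,*

$$
GA\le CLF^{L-1}(1+C_L)\|f\|_\infty\Big(\epsilon+\frac1{\delta\sqrt{N\epsilon^{d/2}}}\Big)+\frac{C\|g\|}{\delta\sqrt N}.\tag{5}
$$

*Proof.* See Appendix D. ∎

**Corollary 1.** *Fix $f,g,L,F,C_L,\delta$, and choose $\epsilon$ by (2). For all sufficiently large $N$, the following hold with probability at least $1-\delta$.*

1. *In every dimension $d\ge2$, $GA=O(\epsilon)$.*
2. *If $d\ge5$, or if $d=4$ and the graph is Gaussian, then (1) holds for any prescribed $C_1,C_2\ge0$ and $C_3>0$.*
3. *For the $\epsilon$-graph with $d=4$, (1) holds with $C_3=CL(1+C_L)\|f\|_\infty$. Here $C$ also depends on the constants in (2).*

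*Proof.* By (2), the conditions of Theorem 1 hold for large $N$. Moreover $(N\epsilon^{d/2})^{-1/2}\asymp\epsilon/\sqrt\Lambda$ and $N^{-1/2}=o(\epsilon)$, which gives the first claim. In the second case, $\epsilon=o((\log N/N)^{1/d})$. In the third, $\epsilon\asymp(\log N/N)^{1/4}$ and $\Lambda\to\infty$, so the terms of (5) containing $1/\delta$ are $o(\epsilon)$. ∎

Some power of $1/\delta$ is unavoidable for square-integrable labels. Take zero filters, the absolute loss, and $\mu(|g|>y)=y^{-3}$ for $y\ge1$. The gap exceeds $1$ whenever $|g(x_1)|>3N$, an event of probability $(3N)^{-3}$.

### 4.2 Graph-level prediction

Consider manifolds $\mathcal M_1,\dots,\mathcal M_n$, each with its own measure, bounded input, sampled graph and label $y_j\in\mathbb R$. The graph-level gap is

$$
\sup\Big|\sum_{j=1}^n\ell\big(\mu_{j,N_j}(\Phi_{\mathbf G_j}),y_j\big)-\sum_{j=1}^n\ell\big(\mu_j(\Phi_j),y_j\big)\Big|.
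$$

**Theorem 2.** *Suppose each graph satisfies the conditions of Theorem 1 with $\delta/n$ in place of $\delta$. With probability at least $1-\delta$, the graph-level gap is at most the sum of the $n$ corresponding bounds (5), with $g=0$.*

*Proof.* See Appendix E. ∎

When all dimensions are at least four, this gives Theorem 2 of WCR in the sense of Corollary 1.

## 5 An example attaining the rate

Let $\mathcal M=(S^1)^d\subset\mathbb R^{2d}$ have uniform density and angles $\omega_1,\dots,\omega_d$. The input $f=\cos\omega_1$ is an eigenfunction with eigenvalue $\lambda_2=\rho/2$. Take one layer with one filter $\hat h$, the identity nonlinearity, the loss $|a-y|$, and the label $g=\hat h(\lambda_2)f$.

**Proposition 1.** *Suppose $\hat h$ satisfies Assumption 1 and $\hat h'(\lambda_2)\ne0$. There are $c_d>0$ and $C'=C'(d,\hat h)$ with the following property. For either graph, if $\epsilon\le1/C'$ and $N\epsilon^{d/2+2}\ge C'$, then with probability at least $1/2$,*

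$$
GA\ge c_d|\hat h'(\lambda_2)|\,\epsilon.
$$

*Proof.* See Appendix F. ∎

The proposition applies to the heat filter $\hat h(\lambda)=e^{-\lambda}$. Under (2), its conditions hold for small fixed $\delta$ and large $N$. Thus the rate $O(\epsilon)$ is sharp, and the restrictions in Corollary 1 are needed.

- **Dimensions two and three.** Here $\epsilon$ is at least of order $N^{-1/3}$ and $N^{-2/7}$, respectively. Up to logarithms, (1) claims $N^{-1/2}$ and $N^{-1/3}$. Hence (1) is false for every choice of constants.
- **The constant in dimension four.** Let $T_m$ be the Chebyshev polynomials. The responses $e^{-\lambda}T_m(e^{-\lambda})$ share one $C_0$, and their derivatives at $\lambda_2$ are unbounded in $m$. For $\epsilon$-graphs, $C_3$ must therefore depend on $C_L$.
- **Large $N$.** Fix a small $\epsilon$, and let $\delta$ decrease with $N$ so that (2) holds. The right side of (1) tends to zero, but the gap does not. In every dimension, $N$ must be large in terms of $\delta$.

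## 6 Conclusion

The generalization gap on sampled manifolds can be bounded without eigenpair convergence or optimal transport. At the bandwidths of WCR, its order is $\epsilon$. This establishes their rate from dimension four onward and corrects it in dimensions two and three.

## References

- Burago, D., Ivanov, S., Kurylev, Y. A graph discretization of the Laplace–Beltrami operator. *J. Spectr. Theory*, 2014.
- Calder, J., García Trillos, N. Improved spectral convergence rates for graph Laplacians on ε-graphs and k-NN graphs. *Appl. Comput. Harmon. Anal.*, 2022.
- Chavel, I. *Riemannian Geometry: A Modern Introduction*. Cambridge, 2006.
- Cheng, X., Wu, N. Learning manifold diffusion semigroups from graph transition matrices. arXiv:2605.25383, 2026.
- Chew, J., Needell, D., Perlmutter, M. A convergence rate for manifold neural networks. arXiv:2212.12606, 2023.
- Clément, P. Approximation by finite element functions using local regularization. *RAIRO Anal. Numér.*, 1975.
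- Davies, E. B. *Heat Kernels and Spectral Theory*. Cambridge, 1989.
- Davis, C., Kahan, W. M. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.*, 1970.
- García Trillos, N., Gerlach, M., Hein, M., Slepčev, D. Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace–Beltrami operator. *Found. Comput. Math.*, 2020.
- García Trillos, N., Li, C., Venkatraman, R. Minimax rates for the estimation of eigenpairs of weighted Laplace–Beltrami operators on manifolds. arXiv:2506.00171, 2025.
- Gilbarg, D., Trudinger, N. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.
- Han, Z., Scott, J., Tian, X. On optimal convergence rates for parametrized variational problems with applications to nonlocal models. arXiv:2611.09011, 2026.
- Keriven, N., Viegas, Y. A theory of inductive node-level generalization from a single large graph. arXiv:2611.30937, 2026.
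- Koke, C. Limitless stability for graph convolutional networks. *ICLR*, 2023.
- Ledoux, M., Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.
- Levie, R., Huang, W., Bucci, L., Bronstein, M., Kutyniok, G. Transferability of spectral graph convolutional neural networks. *JMLR*, 2021.
- Post, O. *Spectral Analysis on Graph-like Spaces*. Springer, 2012.
- Wang, Z., Cerviño, J., Ribeiro, A. Generalization of geometric graph neural networks with Lipschitz loss functions. arXiv:2409.05191, 2024.
- Wang, Z., Cerviño, J., Ribeiro, A. A manifold perspective on the statistical generalization of graph neural networks. *ICML*, 2025. arXiv:2406.05225.

## A Induced manifold signals

Throughout the appendices, $r=\sqrt\epsilon$ is small and $\theta=(Nr^d)^{-1/2}\le1$. For a probability measure $\nu$, put

$$
\mathcal L_\nu z(x)=\int K(x,y)(z(x)-z(y))\,d\nu(y).
$$

Thus $\mathcal L_{\mu_N}=\mathbf L_N$, and we write $\mathcal L_\epsilon=\mathcal L_\mu$. The energy norm is given by

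$$
[z]_\nu^2=\langle z,(1+\mathcal L_\nu)z\rangle_\nu=\|z\|_\nu^2+\tfrac12\iint K(x,y)(z(x)-z(y))^2\,d\nu\,d\nu.
$$

Take a maximal $r/8$-separated subset of $\mathcal M$ for the geodesic distance. Let $B_a$ be the balls of radius $r/4$ about its points, and write $a\sim b$ when $B_a$ meets $B_b$. Each ball has measure comparable to $r^d$ and meets at most $C$ others. Normalized bump functions give a smooth partition of unity $\chi_a\ge0$, supported in $B_a$, with $|\nabla^j\chi_a|\le Cr^{-j}$ for $j\le2$.

Call $\nu$ *regular* if $\frac12\le\nu(B_a)/\mu(B_a)\le2$ for all $a$. Let $\Omega$ be the event that $\mu_N$ is regular. Chernoff's inequality gives

$$
\mathbb P(\Omega^c)\le Cr^{-d}e^{-cNr^d}.\tag{6}
$$

For a coefficient vector $\beta=(\beta_a)$, define

$$
\psi_\beta=\sum_a\beta_a\chi_a,\qquad
o_a^2=\sum_{b\sim a}(\beta_a-\beta_b)^2,\qquad
|\beta|_V^2=r^d\sum_a(\beta_a^2+r^{-2}o_a^2).
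$$

These vectors form a Hilbert space $V$ that does not depend on the sample.

**Lemma 1.** *Let $\nu$ be regular.*

*(a) Every $\beta\in V$ satisfies*

$$
\|\psi_\beta\|_{H^1}+r\|\psi_\beta\|_{H^2}+r^{d/2}\|\psi_\beta\|_{C^1}\le C|\beta|_V,\qquad
\|\psi_\beta\|_\nu\le C\|\psi_\beta\|+Cr|\beta|_V.
$$

*(b) For every $z\in L^2(\nu)$ there is a $\beta$ with $|\beta|_V+r^{-1}\|z-\psi_\beta\|_\nu\le C[z]_\nu$.*

We call the function $\psi_\beta$ in (b) the signal induced by $z$.

*Proof.* (a) On $B_a$ we have $\psi_\beta-\beta_a=\sum_{b\sim a}(\beta_b-\beta_a)\chi_b$. Hence $|\nabla^j(\psi_\beta-\beta_a)|\le Cr^{-j}o_a$ there, which gives the first bound. It also gives $\sup_{B_a}\psi_\beta^2\le2\inf_{B_a}\psi_\beta^2+Co_a^2$. Multiply by $\nu(B_a)\le2\mu(B_a)$ and sum to get the second.

(b) Let $\beta_a$ be the $\nu$-average of $z$ on $B_a$. Then $r^d\sum\beta_a^2\le C\|z\|_\nu^2$. If $a\sim b$, then $K\ge cr^{-d-2}$ on $B_a\times B_b$. Jensen's inequality gives

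$$
\sum_{a\sim b}\int_{B_a}(z-\beta_b)^2d\nu
\le Cr^2\sum_{a\sim b}\iint_{B_a\times B_b}K(x,y)(z(x)-z(y))^2d\nu\,d\nu
\le Cr^2[z]_\nu^2.
$$

By Jensen's inequality again, the left side dominates both $cr^d\sum o_a^2$ and $\|z-\psi_\beta\|_\nu^2$. ∎

Let $\Xi(x)\in V$ represent evaluation at $x$, so that $\psi_\beta(x)=\langle\Xi(x),\beta\rangle_V$. Part (a) gives

$$
|\Xi(x)|_V\le Cr^{-d/2},\qquad|\Xi(x)-\Xi(y)|_V\le Cr^{-d/2}|x-y|.\tag{7}
$$

## B Convergence of graph filters to manifold filters

### B.1 Taylor expansion

**Lemma 2.** *For $v,w\in H^2$,*

$$
\|\mathcal L_\epsilon v\|\le C\|v\|_{H^2},\qquad
|\langle(\mathcal L_\epsilon-\mathcal L)v,w\rangle|\le C\epsilon\|v\|_{H^2}\|w\|_{H^2}.
$$

*Proof.* By density and polarization, take $v=w$ smooth. Substitute $y=\exp_x\xi$. By (F1), $K(x,y)\,dy$ becomes $(\kappa(|\xi|)+\eta(x,\xi))\,d\xi$ on $T_x\mathcal M$, with $|\eta|\le\bar\eta(|\xi|)$. For the two graphs we may take, respectively,

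$$
\bar\eta(t)=Cr^{-d}\mathbf 1_{t\le r}+Cr^{-d-2}\mathbf 1_{r<t\le r+Cr^3},\qquad
\bar\eta(t)=Cr^{-d}e^{-ct^2/r^2}.
$$

For $0\le j\le4$, it follows that

$$
\int\kappa|\xi|^j\,d\xi\le Cr^{j-2},\qquad\int\bar\eta|\xi|^j\,d\xi\le Cr^j.\tag{8}
$$

Write $v_t=v(\exp_xt\xi)$ and $\rho_t=\rho(\exp_xt\xi)$, with primes for derivatives in $t$. For any radial weight $m\ge0$, invariance under the geodesic flow gives

$$
\iint m\,|v_t^{(j)}|^2\,d\xi\,dx\le C\|v\|_{H^j}^2\int m\,|\xi|^{2j}\,d\xi,\qquad j=0,1,2.\tag{9}
$$

Since $v_0'$ is odd in $\xi$,

$$
-\mathcal L_\epsilon v(x)=\int\kappa\,\big((v_1-v_0)\rho_1-v_0'\rho_0\big)\,d\xi+\int\eta\,(v_1-v_0)\rho_1\,d\xi.
$$

The bracket in the first integral is at most $A=C\int_0^1|v_t''|\,dt+C|\xi||v_0'|$ in absolute value. By Cauchy–Schwarz and (8),

$$
|\mathcal L_\epsilon v(x)|^2\le C\int\kappa A^2|\xi|^{-2}d\xi+C\int\bar\eta\,(v_1-v_0)^2d\xi.
$$

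Integrating in $x$ and using (9) proves the first claim.

For the second claim, compare

$$
2\langle\mathcal L_\epsilon v,v\rangle=\iint(\kappa+\eta)\rho_0\rho_1(v_1-v_0)^2
\quad\text{and}\quad
2\langle\mathcal Lv,v\rangle=\iint\kappa\rho_0^2(v_0')^2.
$$

Reversing a geodesic segment $[0,t]$ preserves $\kappa\,d\xi\,dx$ and exchanges its endpoints. We pass from the first integral to the second in four steps.

1. Drop $\eta$. The error is at most $C\iint\bar\eta\int_0^1(v_t')^2dt$.
2. Replace $\rho_0\rho_1$ by $\rho_0^2$. By reversal, the error is $\frac12\iint\kappa(\rho_1-\rho_0)^2(v_1-v_0)^2\le C\iint\kappa|\xi|^2\int_0^1(v_t')^2dt$.
3. Replace $(v_1-v_0)^2$ by $\int_0^1(v_t')^2dt$. Their difference is the variance of $t\mapsto v_t'$ on $[0,1]$, so the error is at most $C\iint\kappa\int_0^1(v_t'')^2dt$.
4. For each $t$, replace $(v_t')^2$ by $(v_0')^2$. By reversal, the error is

$$
\tfrac12\Big|\iint\kappa(\rho_0^2-\rho_t^2)\big((v_t')^2-(v_0')^2\big)\Big|
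\le C\iint\kappa\int_0^1\big(|\xi|^2(v_s')^2+(v_s'')^2\big)\,ds.
$$

By (8) and (9), each error is at most $Cr^2\|v\|_{H^2}^2$. ∎

### B.2 Resolvents

Put

$$
X=(1+\mathbf L_N)^{-1},\qquad Y_\epsilon=(1+\mathcal L_\epsilon)^{-1},\qquad Y=(1+\mathcal L)^{-1}.
$$

For bounded $u$, the function $Y_\epsilon u$ is the fixed point of

$$
v\mapsto\frac{u+\int K(\cdot,y)v(y)\,d\mu(y)}{1+\int K(\cdot,y)\,d\mu(y)}.
$$

This map is a contraction in the supremum norm and preserves the ball of radius $\|u\|_\infty$. Thus $Y_\epsilon u$ is defined everywhere, and $\|Y_\epsilon u\|_\infty\le\|u\|_\infty$.

**Proposition 2.** *(a) On $L^2(\mu)$, $\|Y_\epsilon-Y\|\le C\epsilon$.*

*(b) For bounded $u$, $\mathbb E\big[\mathbf 1_\Omega\|Xu-Y_\epsilon u\|_N^2\big]\le C\theta^2\|u\|^2$.*

*Proof.* In both parts we test the residual against the error, and split the error into its induced signal and a remainder.

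(a) Put $v=Yu$, $e=Y_\epsilon u-v$ and $w=(1+\mathcal L_\epsilon)e=(\mathcal L-\mathcal L_\epsilon)v$. Let $\psi$ be induced by $e$, with $\nu=\mu$. Lemmas 1 and 2 and (F2) give

$$
[e]_\mu^2=\langle w,e-\psi\rangle+\langle w,\psi\rangle
\le C\|u\|\big(\|e-\psi\|+\epsilon\|\psi\|_{H^2}\big)\le Cr\|u\|[e]_\mu.
$$

Since $u=(1+\mathcal L_\epsilon)(v+e)$, Lemma 2 now gives

$$
|\langle u,e\rangle|=\big|\langle v,w\rangle+[e]_\mu^2\big|\le C\epsilon\|u\|^2.
$$

The operator $Y_\epsilon-Y$ is self-adjoint, so this bounds its norm.

(b) Put $v=Y_\epsilon u$, $e=Xu-v$ and $w=(1+\mathbf L_N)e=\mathcal L_\epsilon v-\mathbf L_Nv$. On $\Omega$, the same splitting with $\nu=\mu_N$ gives

$$
\|e\|_N\le[e]_{\mu_N}\le C\big(r\|w\|_N+|S|_V\big),\qquad S=\mu_N(w\,\Xi).
$$

We bound the second moments of both terms. Let $\Gamma(x)=\int K(x,y)(v(x)-v(y))^2d\mu(y)$. The spectral theorem gives $\mu(\Gamma)=2\langle v,\mathcal L_\epsilon v\rangle\le2\|u\|^2$ and $\|\mathcal L_\epsilon v\|\le\|u\|$.

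Given $x_i$, the variable $w(x_i)$ has mean $\mathcal L_\epsilon v(x_i)/N$ and variance at most $\|K\|_\infty\Gamma(x_i)/N$. Since $K\le Cr^{-d-2}$, we get $r^2\,\mathbb E\|w\|_N^2\le C\theta^2\|u\|^2$.

By the symmetry of $K$,

$$
S=\mu_N(\Xi\,\mathcal L_\epsilon v)-\frac1{N^2}\sum_{i\ne j}G(x_i,x_j),\qquad
G(x,y)=\tfrac12K(x,y)(v(x)-v(y))(\Xi(x)-\Xi(y)).
$$

The functions $\Xi\,\mathcal L_\epsilon v$ and $G$ have the same mean, so $\mathbb ES=\mu(\Xi\,\mathcal L_\epsilon v)/N$. By (7), both $|\mathbb ES|_V^2$ and the variance of the first term are at most $C\theta^2\|u\|^2$.

In the double sum, terms with disjoint index pairs are independent. Counting pairs that share one or two indices bounds the variance of the second term by

$$
\frac4N\int\Big|\int G(x,y)\,d\mu(y)\Big|_V^2d\mu(x)+\frac2{N^2}\iint|G|_V^2\,d\mu\,d\mu.
$$

We have $K|x-y|^2\le Cr^{-d}$, and $\int K|x-y|^2d\mu(y)\le C$ by (8). Hence (7) and Cauchy–Schwarz give

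$$
\Big|\int G\,d\mu(y)\Big|_V^2\le Cr^{-d}\Gamma(x),\qquad\int|G|_V^2\,d\mu(y)\le Cr^{-2d}\Gamma(x).
$$

That variance is therefore at most $C(\theta^2+\theta^4)\|u\|^2$. ∎

For $s_k\ge\epsilon$, it follows that on $\Omega$,

$$
\|(X-s_k)\phi_k\|_N\le C\epsilon+\zeta_k,\qquad\text{where }\mathbb E\zeta_k^2\le C\theta^2.\tag{10}
$$

Indeed, $(X-s_k)\phi_k=(X\phi_k-Y_\epsilon\phi_k)+b$ with $b=(Y_\epsilon-Y)\phi_k$. Part (b) handles the first term, and part (a) gives $\|b\|\le C\epsilon$. If $\|b\|=0$, then $\|b\|_N=0$ almost surely. Otherwise,

$$
\mathbb E(\|b\|_N-\|b\|)^2\le\frac{\operatorname{Var}\|b\|_N^2}{\|b\|^2}\le\frac{\|b\|_\infty^2}N\le\frac{4\|\phi_k\|_\infty^2}N\le C\theta^2.
$$

### B.3 Filters

Write $Z\preceq b$ if $Z\le b(C\epsilon+Z')$ on $\Omega$ for some random variable $Z'\ge0$ with $\mathbb EZ'\le C\theta$. Such bounds can be summed. Define the sampled manifold filter by

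$$
T_{\hat h}z=\sum_k\hat h(\lambda_k)\langle z,\phi_k\rangle_N\,\phi_k.
$$

The series converges absolutely by (4), since $|\hat h(\lambda_k)|\le Cs_k^d$.

**Proposition 3.** *In the operator norm of $L^2(\mu_N)$, with the supremum over all responses satisfying Assumption 1,*

$$
\sup_{\hat h}\|\hat h(\mathbf L_N)-T_{\hat h}\|\preceq1+C_L.
$$

*Proof.* **Frequency bands.** For $t=1,\frac12,\frac14,\dots$ and $0<s\le1$, put

$$
h_t(s)=\hat h(1/s-1)\,\big(1-|\log_2(s/t)|\big)_+.
$$

These functions sum to $\hat h(1/s-1)$. Each vanishes outside $[t/2,2t]$ and satisfies

$$
|h_t|\le Ct^d,\qquad|h_t(s)-h_t(s')|\le C(1+C_L)t^{d-1}|s-s'|\quad\text{whenever }s'\le s_2.\tag{11}
$$

For $s\le(1+s_2)/2$, the second bound follows from $|\frac d{ds}\hat h(1/s-1)|\le C_Ls^{d-1}(1-s)^{-d-1}$. For larger $s$ it follows from the first bound, because $|s-s'|\ge(1-s_2)/2$.

Let $\tau\le1/2$ be a positive constant, chosen below. Fix $t$, and put $J=\{k:s_k\ge\tau t\}$ and $D=\operatorname{diag}(s_k)_{k\in J}$. Let $U:\mathbb R^J\to L^2(\mu_N)$ have columns $\phi_k$. It suffices to bound $\sum_t\Delta_t$, where

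$$
\Delta_t=\sup_{\hat h}\|h_t(X)-Uh_t(D)U^*\|\le Ct^d(1+\|U\|^2).\tag{12}
$$

By (4), both $|J|$ and $\|U\|^2$ are at most $Ct^{-d/2}$. Since $d\ge2$, the bands with $\tau t<\epsilon$ contribute at most $C\epsilon$ in total.

For the other bands, put

$$
\gamma=\|XU-UD\|_{\rm HS}+\|U^*U-I\|_{\rm HS}+\Big(\sum_{k\in J}|(\mu_N-\mu)(\phi_k\Xi)|_V^2\Big)^{1/2},
$$

where HS denotes the Hilbert–Schmidt norm. The first term is controlled by (10). The other two are deviations of sample means. By (4) and (7), their second moments are at most $Ct^{-d}/N$ and $C|J|\theta^2$. Both are at most $Ct^{-d/2}\theta^2$, because $t\ge\epsilon$. Thus $\gamma\preceq t^{-d/4}$.

We will show that on $\Omega$,

$$
\Delta_t\le C(1+C_L)t^{d-1}\gamma.\tag{13}
$$

This finishes the proof, because $\sum_tt^{3d/4-1}<\infty$. If $\gamma>\tau t$, then (13) follows from (12) and $\|U\|^2\le1+\gamma$. Assume therefore that $\gamma\le\tau t$, so that $\|U\|\le2$.

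**The columns of $U$ capture the low graph frequencies.** Let $\psi=\psi_\beta$ be induced by a graph signal $z$, and put $\hat\psi=(\langle\psi,\phi_k\rangle)_{k\in J}$. Lemma 1, the eigenfunction expansion and the definition of $\gamma$ give, respectively,

$$
\begin{aligned}
\|z\|_N&\le C\|\psi\|+Cr[z]_{\mu_N},\\
\|\psi\|&\le|\hat\psi|+C\sqrt{\tau t}\,\|\psi\|_{H^1},\\
|\hat\psi-U^*z|&\le\gamma|\beta|_V+2\|z-\psi\|_N.
\end{aligned}
$$

Since $r,\gamma\le\sqrt{\tau t}$, we obtain

$$
\|z\|_N\le C_*\big(|U^*z|+\sqrt{\tau t}\,[z]_{\mu_N}\big),
$$

with $C_*$ independent of $\tau$.

Take $z=Xw$. Then $[z]_{\mu_N}^2\le\|w\|_N\|z\|_N$, and $|U^*z|\le|U^*w|+\gamma\|w\|_N$. Young's inequality gives

$$
\|Xw\|_N\le2C_*|U^*w|+(2C_*+C_*^2)\tau t\|w\|_N.\tag{14}
$$

Choose $\tau$ so that $(2C_*+C_*^2)\tau\le1/4$.

Put $Q=I-UU^*$, and let $\Pi$ be the spectral projection of $X$ onto $[t/2,1]$. The identities

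$$
U^*Q=(I-U^*U)U^*,\qquad XQ-QX=U(XU-UD)^*-(XU-UD)U^*
$$

bound these two operators by $2\gamma$ and $4\gamma$. By (14),

$$
\tfrac t2\|Q\Pi\|\le\|QX\Pi\|\le\|XQ\Pi\|+4\gamma\le\tfrac t4\|Q\Pi\|+C\gamma.
$$

Hence $\|Q\Pi\|\le C\gamma/t$.

**Comparison of the filters.** Write

$$
h_t(X)-Uh_t(D)U^*=h_t(X)\Pi Q+\big(h_t(X)U-Uh_t(D)\big)U^*.
$$

The first term has norm at most $Ct^{d-1}\gamma$. Column $k$ of the bracket is $(h_t(X)-h_t(s_k))\phi_k$. It vanishes for $k=1$, since $X1=1$. For $k\ge2$, the spectral theorem and (11) bound its norm by

$$
C(1+C_L)t^{d-1}\|(X-s_k)\phi_k\|_N.
$$

Summing the squares over $k\in J$ proves (13). ∎

## C Uniform sampling of MNN features

Let $\mathcal B=\{\sum_kb_ks_k^d\phi_k:\sum_kb_k^2\le1\}$. By (4), its elements are bounded by $C$. Assumptions 1 and 2 give $\|f_l^p\|\le F^{l-1}\|f\|$ by induction. Since $|\hat h(\lambda_k)|\le Cs_k^d$, every feature in a layer $l\ge1$ has the form

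$$
f_l^p=\sigma(v),\qquad v\in CF^{l-1}\|f\|\,\mathcal B.\tag{15}
$$

**Lemma 3.** *Let $w\in L^2(\mu)$. Suppose $G(x,\cdot)$ is $|w(x)|$-Lipschitz and $G(x,0)=0$. Then for $R>0$,*

$$
\mathbb E\sup_{v\in R\mathcal B}\big|(\mu_N-\mu)\big(G(\cdot,v(\cdot))\big)\big|\le\frac{CR\|w\|}{\sqrt N}.
$$

*Proof.* By (F4) and Cauchy–Schwarz, the left side is at most

$$
4\,\mathbb E\sup_{v\in R\mathcal B}\Big|\frac1N\sum_i\varsigma_iw(x_i)v(x_i)\Big|
\le4R\Big(\frac1N\int w^2\sum_ks_k^{2d}\phi_k^2\,d\mu\Big)^{1/2}.
$$

Now apply (4). ∎

## D Proof of Theorem 1

Put $A_0=\|f\|_\infty$ and $A_l=F^{l-1}\|f\|_\infty$ for $l\ge1$. Let $u$ range over the layer-$l$ features of all admissible MNNs. Then

$$
\|u\|_\infty\le CA_l,\qquad\mathbb E\sup_u|(\mu_N-\mu)(u\phi_k)|\le\frac{CA_l}{\sqrt N}.
$$

For $l\ge1$ this follows from (15) and Lemma 3. For $l=0$ it is the variance bound for a single sample mean.

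For every admissible response,

$$
\|T_{\hat h}u-\hat h(\mathcal L)u\|_\infty\le C\sum_ks_k^{3d/4}\,|(\mu_N-\mu)(u\phi_k)|.
$$

Since $N^{-1/2}\le\theta$, Proposition 3 and (4) give

$$
W_l:=\sup_{u,\hat h}\|\hat h(\mathbf L_N)u-\hat h(\mathcal L)u\|_N\preceq(1+C_L)A_l.
$$

Let $e_l$ be the supremum, over all filters, of the distance in $\|\cdot\|_N$ between corresponding GNN and MNN features in layer $l$. Both $\sigma$ and the graph filters are nonexpansive. Hence $e_1\le W_0$ and $e_{l+1}\le F(e_l+W_l)$, so

$$
e_L\le F^{L-1}W_0+\sum_{l=1}^{L-1}F^{L-l}W_l\preceq LF^{L-1}(1+C_L)\|f\|_\infty.
$$

By Assumption 3,

$$
GA\le e_L+\sup\big|(\mu_N-\mu)\big(\ell(\Phi,g)-\ell(0,g)\big)\big|+\big|(\mu_N-\mu)(\ell(0,g))\big|.
$$

The middle term has expectation at most $CA_L/\sqrt N$, by (15) and Lemma 3 with $w=1$. The last term has expectation at most $\|g\|/\sqrt N$, since $|\ell(0,g)|\le|g|$.

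Finally, (6) gives $\mathbb P(\Omega^c)\le\delta/2$. Markov's inequality at level $\delta/2$, applied to the sum of the random terms, proves (5). ∎

## E Proof of Theorem 2

By Assumption 3, the graph-level gap is at most

$$
\sum_j\sup\big|\mu_{j,N_j}(\Phi_{\mathbf G_j})-\mu_j(\Phi_j)\big|.
$$

Each summand is a node-level gap for the label $g=0$ and the loss $(a,y)\mapsto a-y$, which satisfies Assumption 3. Apply Theorem 1 and a union bound. ∎

## F Proof of Proposition 1

The MNN outputs $g$, so its risk is zero. By symmetry, $\mathcal L_\epsilon f=\lambda_\epsilon f$. To compute $\lambda_\epsilon$, substitute $u_j=2\sin(\omega_j/2)$ for the angle increments. The Euclidean distance becomes $|u|$, and $1-\cos\omega_1=u_1^2/2$. Therefore

$$
\lambda_\epsilon=\lambda_2\int_{(-2,2)^d}\kappa(|u|)\,u_1^2\prod_j(1-u_j^2/4)^{-1/2}du
=\lambda_2\big(1+c\epsilon+O(\epsilon^2)\big),
$$

where $c\epsilon=\frac18\int_{\mathbb R^d}\kappa(|u|)u_1^2|u|^2du>0$. For small $\epsilon$, it follows that

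$$
|\hat h(\lambda_\epsilon)-\hat h(\lambda_2)|\ge4c_d|\hat h'(\lambda_2)|\,\epsilon.
$$

Put $s'=(1+\lambda_\epsilon)^{-1}\le s_2$, so that $Y_\epsilon f=s'f$. Sum (11) over $t$ and apply the spectral theorem to get

$$
\|\hat h(\mathbf L_N)f-\hat h(\lambda_\epsilon)f\|_N\le C(1+C_L)\|Xf-Y_\epsilon f\|_N.
$$

By Proposition 2(b) and (6), the right side is at most $C(1+C_L)\theta$ with probability at least $3/4$. Also $\mu_N(|f|)\ge1/2$ with probability at least $3/4$, since $\mu(|f|)=2/\pi$ and $N$ is large. When both events occur,

$$
GA\ge\mu_N\big(|\hat h(\mathbf L_N)f-g|\big)\ge2c_d|\hat h'(\lambda_2)|\,\epsilon-C(1+C_L)\theta.
$$

Since $\theta\le\epsilon/\sqrt{C'}$, a large $C'$ proves the claim. ∎

With the Gaussian weights printed in WCR, the graph filter is $\hat h(2\mathbf L_N)$. The same argument then has $\hat h(2\lambda_\epsilon)$ in place of $\hat h(\lambda_\epsilon)$. For the heat filter the gap stays bounded away from zero, which is why Definition 1 halves those weights.
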